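Claude

*Autonomous unpublished manuscript*

*Research Note*

# A Short Proof of the Characterization of Decomposable Dependency Models

## Abstract

De Campos proved that a dependency model is decomposable exactly when it satisfies the five axioms of Pearl and Paz and a sixth one, strong chordality. We give a short, self-contained proof. The main step is a descent: in a chordal graph, two chains that violate strong chordality must touch, and cutting them where they touch gives a shorter violation. The characterizations by complete separators follow as consequences.

## 1. Introduction

A graphical model records conditional independence statements as separations in a graph. The models that chordal graphs can record, called decomposable, are especially convenient, because estimation and inference for them can be carried out clique by clique (Lauritzen & Spiegelhalter, 1988; Pearl, 1988). It is therefore useful to recognize such a model from its independence statements alone.

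Pearl and Paz (1985) solved this problem for arbitrary undirected graphs by means of five axioms. De Campos (1996) showed that one more axiom, either strong chordality or clique-separability, singles out the chordal graphs. His result became the basis of learning algorithms (de Campos & Huete, 1997).

The work lies in showing that chordal graphs satisfy strong chordality. The original proof transfers three independence and dependence statements to a new pair of nodes, builds a cycle, shortens it in several stages, and classifies its possible chords. The shortest alternative we know is to adapt Dirac's (1961) proof that minimal separators of chordal graphs are complete. That argument studies the connected components left by a separator and builds a cycle through two of them.

The aim of this note is to show that no auxiliary cycle has to be built. A violation of the axiom already supplies two chains with the same ends. If the violation is as short as possible, one application of the definition of chordality to these chains, followed by one application of transitivity, gives a contradiction. We use no theorem about chordal graphs, and we also prove the result of Pearl and Paz, so that nothing rests on a citation.

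Section 2 fixes the notation and treats general undirected graphs. Section 3 defines decomposable models. Section 4 proves the two characterizations. Section 5 compares the argument with earlier ones, and Section 6 closes with an extension.

## 2. Preliminaries

A *dependency model* $M=(U,I)$ consists of a finite set $U$ and a predicate $I(X,Y|Z)$ on triples of pairwise disjoint subsets of $U$. We write $\alpha$ for $\{\alpha\}$. As in Pearl and Paz (1985) and de Campos (1996), the trivial statements $I(X,\emptyset|Z)$ are assumed true, and the sets and elements named in an axiom are pairwise disjoint.

In an undirected graph on $U$, a *chain* $P$ is a sequence of nodes in which consecutive nodes are adjacent. Repetitions are allowed, and the length $|P|$ is the number of steps. The chain *avoids* $Z$ if it has no node in $Z$. A *chord* of a chain or cycle is an edge between two of its nodes that are not consecutive on it. Among the chains that link two given nodes and avoid $Z$, a shortest one has no repeated node and no chord, since either would give a shortcut.

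The set $Z$ *separates* $X$ from $Y$ if no chain from $X$ to $Y$ avoids $Z$. The model $M$ is *isomorphic* to the graph if $I(X,Y|Z)$ holds exactly when $Z$ separates $X$ from $Y$. The only candidate for this graph is $G_M$, in which distinct nodes $\alpha,\beta$ are adjacent when $I(\alpha,\beta|U\setminus\{\alpha,\beta\})$ is false.

The axioms of Pearl and Paz are the following:

(C1) Symmetry: $I(X,Y|Z)\Rightarrow I(Y,X|Z)$.

(C2) Decomposition: $I(X,Y\cup W|Z)\Rightarrow I(X,Y|Z)$.

(C3) Strong Union: $I(X,Y|Z)\Rightarrow I(X,Y|Z\cup W)$.

(C4) Intersection: $I(X,Y|Z\cup W)$ and $I(X,W|Z\cup Y)\Rightarrow I(X,Y\cup W|Z)$.

(C5) Transitivity: $I(X,Y|Z)\Rightarrow I(X,\gamma|Z)$ or $I(\gamma,Y|Z)$, for each $\gamma\notin X\cup Y\cup Z$.

**Theorem 1 (Pearl and Paz, 1985)** *The models satisfying C1–C5 are exactly those isomorphic to undirected graphs.*

The proof is the usual descending induction (see Pearl, 1988), arranged to handle independence and dependence together.

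**Proof:** Separation in a graph clearly satisfies C1–C3. For C4, take a chain from $X$ to $Y\cup W$ avoiding $Z$, and stop it at its first node in $Y\cup W$. It then either reaches $Y$ avoiding $Z\cup W$, or reaches $W$ avoiding $Z\cup Y$. For C5, concatenate a chain from $X$ to $\gamma$ with one from $\gamma$ to $Y$.

Conversely, let $M$ satisfy C1–C5. Separation in $G_M$ also satisfies them, and it agrees with $M$ on the statements $I(\alpha,\beta|U\setminus\{\alpha,\beta\})$. So it suffices to show that, under C1–C5, these statements determine all the others. By C2 in one direction, and C3 and C4 in the other,

$$I(X,Y\cup W|Z)\iff I(X,Y|Z)\text{ and }I(X,W|Z).$$

With C1, this reduces the question to statements $I(\alpha,\beta|Z)$. If some node $\gamma$ lies outside $Z\cup\alpha\cup\beta$, then

$$I(\alpha,\beta|Z)\iff I(\alpha,\beta|Z\cup\gamma)\text{ and }\big[\,I(\alpha,\gamma|Z\cup\beta)\text{ or }I(\beta,\gamma|Z\cup\alpha)\,\big].$$

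Up to symmetry, the forward implication follows from C5 and C3, and the backward one from C4 and C2. Every conditioning set on the right is larger than $Z$, so descending induction on $|Z|$ completes the proof. □

## 3. Decomposable Models and Chordal Graphs

**Definition 1** *An undirected graph is chordal if it has no chordless cycle of length at least four.*

**Definition 2** *The decomposable models are the dependency models isomorphic to chordal graphs.*

We shall apply Definition 1 to a pair of chains. Let $P$ and $Q$ link the same two distinct, non-adjacent nodes of a chordal graph, and suppose that neither chain has a repeated node or a chord. Then

$$\text{some inner node of }P\text{ is equal or adjacent to some inner node of }Q, \tag{$*$}$$

for otherwise $P$ and $Q$ together would form a chordless cycle of length at least four.

## 4. Proving the Characterizations

The first characterization uses this axiom:

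(C6) Strong Chordality: $I(\alpha,\beta|Z\cup\gamma\cup\delta)$ and $I(\gamma,\delta|U\setminus\{\gamma,\delta\})\Rightarrow I(\alpha,\beta|Z\cup\gamma)$ or $I(\alpha,\beta|Z\cup\delta)$.

In graphical terms, of any two non-adjacent nodes in a separator of $\alpha$ and $\beta$, at least one can be dropped.

**Theorem 2 (de Campos, 1996)** *The models satisfying C1–C6 are exactly those isomorphic to chordal graphs.*

**Proof:** By Theorem 1, we may assume that $I$ is separation in a graph $G$. We must show that C6 holds if and only if $G$ is chordal.

*Sufficiency.* Suppose that $G$ has a chordless cycle of length at least four. Let $\alpha,\gamma,\beta,\delta$ be consecutive nodes on it, and let $Z$ be the set of nodes off it. The only neighbours of $\beta$ outside $Z$ are $\gamma$ and $\delta$, and they are not adjacent, so both premises of C6 hold. The conclusion fails, because a cycle stays connected when one node is removed.

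*Necessity.* Let $G$ be chordal. Fix $Z$ and two distinct, non-adjacent nodes $\gamma,\delta\notin Z$, and put $S=Z\cup\gamma\cup\delta$. A *violation* of C6 consists of two nodes $\alpha,\beta\notin S$ with $I(\alpha,\beta|S)$, together with two chains from $\alpha$ to $\beta$: a chain $P$ avoiding $Z\cup\gamma$ and a chain $Q$ avoiding $Z\cup\delta$. Suppose that violations exist, and choose one with $|P|+|Q|$ least, over all choices of $\alpha,\beta,P,Q$.

The ends are separated, hence non-adjacent, and by minimality neither chain has a repeated node or a chord. By $(*)$, there are inner nodes $u$ of $P$ and $v$ of $Q$ that are equal or adjacent. Since $\delta$ and $\gamma$ are neither equal nor adjacent, $u\ne\delta$ or $v\ne\gamma$. By the symmetry between the two chains, assume $u\neq\delta$, so that $u\notin S$.

Transitivity gives $I(\alpha,u|S)$ or $I(u,\beta|S)$. By the symmetry between the two ends, assume $I(\alpha,u|S)$. Stop $P$ at $u$. Stop $Q$ at $v$, and add the step to $u$ if $v\neq u$. These chains from $\alpha$ to $u$ still avoid $Z\cup\gamma$ and $Z\cup\delta$, respectively. The first is shorter than $P$, and the second is no longer than $Q$. They form a shorter violation, which is a contradiction. □

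For the second characterization, call a set *complete* if any two distinct nodes in it are adjacent in $G_M$. Sets with at most one node are complete.

(C8) Clique-separability: $I(\alpha,\beta|U\setminus\{\alpha,\beta\})\Rightarrow I(\alpha,\beta|W)$ for some complete $W\subseteq U\setminus\{\alpha,\beta\}$.

We keep the numbering of de Campos (1996), whose axiom C7 is not needed here.

**Theorem 3 (de Campos, 1996)** *The models satisfying C1–C5 and C8 are exactly those isomorphic to chordal graphs.*

**Proof:** Again, let $I$ be separation in a graph $G$.

*Necessity.* Let $G$ be chordal, and suppose that $U\setminus\{\alpha,\beta\}$ separates $\alpha$ from $\beta$. Take a separator $W$ of these nodes that is minimal under inclusion. If $W$ contained two non-adjacent nodes, C6 would let us drop one of them. Hence $W$ is complete.

*Sufficiency.* Let $\alpha,\gamma,\beta$ be consecutive on a chordless cycle of length at least four. The nodes $\alpha$ and $\beta$ are not adjacent. Every set separating them contains $\gamma$ and an inner node of the other arc from $\alpha$ to $\beta$. These two nodes are not adjacent, so C8 fails. □

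## 5. Relationships with Other Proofs

Dirac (1961) proved that a graph is chordal exactly when every minimal separator of two nodes is complete. De Campos (1996) discusses this condition as axiom C9, following Lauritzen (1989). Here it comes at no extra cost. The first half of the proof of Theorem 3 shows that chordal graphs satisfy it, and it implies C8, hence chordality.

One can also go the other way. If C6 fails, then $\{\gamma,\delta\}$ is an incomplete minimal separator of $\alpha$ and $\beta$ in $G-Z$, so by Dirac's theorem $G$ is not chordal. This deduction leaves all the work to the cited theorem. Written out, with the standard proof (see Golumbic, 2004, Theorem 4.1), it has four steps:

1. Introduce the connected components $A$ and $B$ of $\alpha$ and $\beta$ in $G-S$.
2. Show that each of $\gamma$ and $\delta$ has a neighbour in each of $A$ and $B$.
3. Deduce that there are chains from $\gamma$ to $\delta$ through $A$ and through $B$, and take a shortest one of each kind.
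4. Check that their interiors are disjoint and non-adjacent, contradicting $(*)$.

The proof in Section 4 needs neither the components, nor the claim about neighbours, nor the chains from $\gamma$ to $\delta$. It applies $(*)$ to the chains it is given and cuts them once. It does not even have to locate $\gamma$ and $\delta$ on those chains. Dirac's argument is already short, so the saving over it lies in these constructions more than in the number of lines.

The saving over the original proof is larger. That proof uses transitivity repeatedly to replace $\alpha$ and $\beta$ by neighbours of $\delta$. It then finds a chain through $\gamma$, shortens its two halves separately, selects the neighbours of $\delta$ closest to $\gamma$, and examines the chords of the resulting cycle. Minimizing over the ends and the chains together replaces all these stages.

Both of our ingredients come from this earlier work. Observation $(*)$ is the last step of Dirac's argument, and stronger forms of it appear in the study of path domination (Alcón, 2016). The idea of moving an end by transitivity is due to de Campos. What we contribute is their combination into a single descent, which we have not seen elsewhere.

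## 6. Concluding Remarks

The proof of Theorem 2 uses the hypothesis on $\gamma$ and $\delta$ only once, to see that $u$ and $v$ cannot both lie in $S$. It therefore works for sets as well. Let $Z,\Gamma,\Delta$ be disjoint subsets of $U\setminus\{\alpha,\beta\}$, with no edge between $\Gamma$ and $\Delta$. Then, in a decomposable model,

$$I(\alpha,\beta|Z\cup\Gamma\cup\Delta)\ \Rightarrow\ I(\alpha,\beta|Z\cup\Gamma)\text{ or }I(\alpha,\beta|Z\cup\Delta).$$

Indeed, put $S=Z\cup\Gamma\cup\Delta$, and let $P$ and $Q$ avoid $Z\cup\Gamma$ and $Z\cup\Delta$. If both $u$ and $v$ were in $S$, we would have $u\in\Delta$ and $v\in\Gamma$, so they could be neither equal nor adjacent. The rest of the proof is unchanged.

This statement can also be derived from Dirac's theorem. It exhibits strong chordality as a graphical counterpart of the Phragmén–Brouwer property in topology, which says that if the union of two disjoint closed sets separates two points, then one of the sets already does.
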